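\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pr}{\mathrm{pr}}
\newcommand\indep{\perp\!\!\!\perp}

\title{Itemwise conditionally independent nonresponse in random fields: identification and percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study itemwise conditionally independent nonresponse, or no self-censoring, when the items are the infinitely many sites of a time series, spatial field or network, so that complete cases need not exist. We assume that the items have finite ranges, that every finite configuration of the observed data has positive probability, and that a fully observed boundary in a known graph separates the finite set it encloses from the rest. Within this class, the nonresponse assumption never restricts the observed-data distribution, and it identifies the full-data distribution if and only if the missing sites do not percolate. The sharp bounds on the probability of an event at one site have width equal to the probability that the site lies in an infinite missing cluster. On $\Z^d$, $d\ge2$, at every supercritical missing rate, this width is approached, for large enough finite ranges, by stationary, ergodic, strictly positive Markov fields with independent missingness indicators. For stationary ergodic data on $\Z^d$, we estimate the bounds consistently from a single realization.
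\end{abstract}

\section{Introduction}

Nonparametric identification under nonignorable nonresponse usually starts from the complete cases. \citet{SR17} showed how far this can be taken. If each of finitely many items is independent of its own missingness indicator given all other items and indicators, the full-data distribution can be rebuilt one pattern at a time, beginning with the pattern in which nothing is missing. The resulting model is nonparametric saturated \citep{Robins97}. The same assumption was introduced by \citet{Shpitser16}, and it underlies later work on semiparametric estimation \citep{MST22} and on graphical identification \citep{NBS20}.

The assumption does not order the items, so it is a natural one for dependent data. It allows a missed diary entry to depend on unrecorded entries on adjacent days, or a person's nonresponse to depend on the unreported outcomes of friends. In such studies, however, there is often one record, with very many items, and it is never complete. It is then unclear whether the assumption identifies anything.

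In this article we answer this question for items with finite ranges indexed by a known locally finite graph. We assume positivity of the observed-data distribution on finite sets, and a Markov property across fully observed boundaries. Theorem~\ref{th:main} shows that every such observed-data distribution is compatible with itemwise conditionally independent nonresponse. The assumption determines the distribution of the missing values on every finite cluster of missing sites, and it leaves the values on infinite clusters unidentified. For the mean of a $[0,1]$-valued function of one item, it therefore shrinks the width of the bounds of \citet{Manski89}
\[
\text{from}\quad \pr(\text{the site is missing})\quad\text{to exactly}\quad \pr(\text{the site is in an infinite missing cluster}).
\]

One might expect the loss of identification to disappear if the full data form a strictly positive Markov field, since all the conditional probabilities of such a field are identified. It does not. Among graphs of bounded degree, all these fields are identified exactly when the critical probability of site percolation equals one (Theorem~\ref{th:graph}). On $\Z^d$, $d\ge2$, the width above cannot be improved in the worst case over finite ranges, at any supercritical missing rate, even for stationary ergodic fields with independent missingness indicators (Theorem~\ref{th:lattice}). Theorem~\ref{th:est} gives estimators based on one realization of a stationary field on $\Z^d$.

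The closest work on nonignorable nonresponse with dependent units is \citet{SBNOS23}. They identify graphical models for independent blocks of fixed finite size, and suggest that the results extend in principle to full interference. We find a new obstruction in an infinite network. Locally complete observations have been used in place of complete cases by \citet{HKM17}, for independent erasures, and by \citet{Hoang26}, for causal models with finitely many variables.

We also borrow from probability theory. Bounding boundary effects by percolation goes back at least to \citet{BM94}, and \citet{CGL12} use enclosing circuits to study a Markov field masked by independent noise. \citet{Haggstrom00} related the existence of phase transitions on a graph to its critical probability, and \citet{RvH15} found phase transitions in conditional distributions given observations. Our examples require in addition that the phases have exactly the same observed-data distribution and that no item interact with its own indicator.

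\section{Setup}

Let $G$ be a connected, locally finite graph with a finite or countable set $V$ of sites. The item $X_j$ at site $j$ takes values in a finite set $\mcX_j$ containing at least two symbols, which we call $0$ and $1$. Let $M_j=1$ if $X_j$ is missing and $M_j=0$ otherwise, and put $Z_j=(X_j,M_j)$. We observe $Y_j$, which equals $X_j$ if $M_j=0$ and a special symbol $*$ if $M_j=1$. The distributions of $Z$ and $Y$ are the full-data and observed-data distributions. We write $Z_A=(Z_j:j\in A)$ and $Z_{-j}=Z_{V\setminus\{j\}}$, and $\partial A$ for the set of sites outside $A$ with a neighbor in $A$.

A missing path is a path all of whose sites are missing, and a missing cluster is a connected component of the set of missing sites. Let $I$ be the union of the infinite missing clusters, and $\bar I=I\cup\partial I$. The missing sites percolate when $I\ne\emptyset$. We write $p_c(G)$ for the critical probability of independent site percolation on $G$.

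\begin{definition}
A full-data distribution is separated if, for every finite $A$, on the event $\{M_{\partial A}=0\}$ the conditional distribution of $Z_A$ given $Z_{V\setminus A}$ depends only on $Z_{\partial A}$. An observed-data distribution is separated if the same holds with $Y$ in place of $Z$.
\end{definition}

Every Markov field on $G$ is separated, but separation says nothing about boundaries that contain a missing site. If $Z$ is separated then so is $Y$. Let $\mcQ$ be the class of separated observed-data distributions that give positive probability to every configuration on every finite set. For $Q\in\mcQ$, finite $A$ and $b\in\prod_{j\in\partial A}\mcX_j$, let $Q_A^b$ be the distribution of $Y_A$ given $Y_{\partial A}=b$.

Separation alone does not improve on the no-assumption bounds for a mean, because filling each missing site with a fixed symbol turns any $Q\in\mcQ$ into a separated full-data distribution. On a finite complete graph separation is vacuous, and we recover the categorical setting of \citet{SR17} with all patterns present.

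\section{Itemwise conditionally independent nonresponse on a graph}

\subsection{Finite missing clusters}

\begin{definition}\label{def:icin}
Nonresponse is itemwise conditionally independent if $X_j\indep M_j\mid Z_{-j}$ for every $j\in V$. For $Q\in\mcQ$, let $\mcP(Q)$ be the set of separated full-data distributions that have this property and have observed-data distribution $Q$.
\end{definition}

For a probability mass function $g$ on a finite set of sites, the condition states that
\begin{equation}\label{eq:cross}
g(x,m)\,g(x',m-e_j)=g(x',m)\,g(x,m-e_j)
\end{equation}
whenever $m_j=1$ and $x,x'$ differ only at $j$, where $e_j$ is the $j$th unit vector. We call these the identities at pattern $m$. The first lemma is due to \citet{SR17}. We give the uniqueness argument because we shall reuse it.

\begin{lemma}\label{le:finite}
Let $q$ be a strictly positive distribution of $Y_A$, with $A$ finite. Exactly one distribution $\Gamma(q)$ of $Z_A$ satisfies \eqref{eq:cross} and has observed-data distribution $q$. It is strictly positive and is a smooth function of $q$.
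\end{lemma}

\begin{proof}
Existence is Theorems 1 and 2 of \citet{SR17}. For uniqueness, $g(\cdot,0)$ is given by $q$. Suppose that $g(\cdot,m-e_j)$ is determined and positive for each $j$ with $m_j=1$. The identities at $m$ then fix $g(\cdot,m)$ up to a constant factor on each set of $x$ sharing their observed coordinates. The total over that set is a value of $q$, which fixes the constant and makes it positive. These steps use only sums, products and ratios of positive numbers.
\end{proof}

For finite connected $C$, define $\gamma_C(x_C\mid b)$ as the probability under $\Gamma(Q_C^b)$ that $X_C=x_C$ given that all of $C$ is missing. The next lemma shows that these separately defined distributions fit together.

\begin{lemma}\label{le:glue}
Let $Q\in\mcQ$ and let $A$ be finite. With $x_{\partial A}=b$,
\begin{equation}\label{eq:factor}
\Gamma(Q_A^b)(x_A,m_A)=Q_A^b(y_A)\prod_C\gamma_C(x_C\mid x_{\partial C}),
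\end{equation}
where $y_A$ is the observed version of $(x_A,m_A)$ and $C$ runs over the missing clusters of $m_A$.
\end{lemma}

\begin{proof}
Call the right side $g_A^b$. Its observed-data distribution is $Q_A^b$. We use induction on $|A|$, the empty set being trivial.

Take a pattern $m$ and a site $j$ with $m_j=1$, and suppose that the missing cluster $D$ of $j$ is not all of $A$. Every site of $\partial D$ is observed. Hold $z_{A\setminus D}$ fixed and vary $z_D$. By separation, $Q_A^b(y_A)$ is proportional to $Q_D^{x_{\partial D}}(y_D)$. Clusters outside $D$ have no neighbor in $D$, so their factors stay constant. Thus $g_A^b$ is proportional to $g_D^{x_{\partial D}}$, which satisfies \eqref{eq:cross} by induction.

Hence $g_A^b$ satisfies the identities at every pattern, except possibly when $A$ is connected and entirely missing. The argument of Lemma~\ref{le:finite} gives \eqref{eq:factor} at all the other patterns. At the exceptional pattern, \eqref{eq:factor} is the definition of $\gamma_A$.
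\end{proof}

As an illustration, let $C$ be a gap in a time series and let $j\in C$ split it into shorter gaps $C'$ and $C''$. By \eqref{eq:cross} and \eqref{eq:factor}, as a function of $x_j$,
\[
\gamma_C(x_C\mid x_{\partial C})\propto Q(Y_j=x_j,\ M_{C'\cup C''}=1,\ Y_{\partial C}=x_{\partial C})\,\gamma_{C'}(x_{C'}\mid x_{\partial C'})\,\gamma_{C''}(x_{C''}\mid x_{\partial C''}).
\]
Long gaps are imputed from shorter ones, and a complete series is never needed.

\subsection{Saturation and sharp bounds}

\begin{theorem}\label{th:main}
Let $Q\in\mcQ$.
\begin{itemize}
\item[(a)] Under every $P\in\mcP(Q)$, given $Y$ and $X_I$, the vectors $X_C$ on the finite missing clusters are independent with distributions $\gamma_C(\cdot\mid Y_{\partial C})$.
\item[(b)] For every finite $B$ and every distribution $\lambda$ on $\prod_{j\in B}\mcX_j$, there is $P\in\mcP(Q)$ under which $X_{B\cap I}$ is the restriction of a draw from $\lambda$ independent of $Y$. If $Q(Y_j=a\mid Y_{-j})>0$ almost surely for all $j$ and $a\in\mcX_j$, then this $P$ also satisfies $P(M_j=0\mid X,M_{-j})>0$ almost surely for all $j$.
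\item[(c)] The set $\mcP(Q)$ is nonempty, and it has exactly one element if and only if $Q(I\neq\emptyset)=0$.
\item[(d)] Let $\phi:\mcX_j\to[0,1]$ take both values $0$ and $1$. Then $\mu_j=E_P\{\phi(X_j)1(j\notin I)\}$ is the same for all $P\in\mcP(Q)$, and
\[
\{E_P\,\phi(X_j):P\in\mcP(Q)\}=[\mu_j,\ \mu_j+Q(j\in I)].
\]
\end{itemize}
\end{theorem}

Part (b) stores the value of each item in distant missing items. This is in the spirit of the bilaterally deterministic processes of \citet{OW75}.

\begin{proof}
(a) Let $A$ be finite. On the event $\{Y_{\partial A}=b\}$, which has positive probability, the conditional distribution of $Z_A$ given $Z_{V\setminus A}$ is a fixed distribution $g$. Its observed-data distribution is $Q_A^b$. For $j\in A$, the conditional distribution of $Z_j$ given $Z_{-j}$ on this event is computed from $g$, so $g$ satisfies \eqref{eq:cross}. By Lemma~\ref{le:finite},
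\begin{equation}\label{eq:local}
P(Z_A\in\cdot\mid Z_{V\setminus A})=\Gamma(Q_A^b)\quad\text{on }\{Y_{\partial A}=b\}.
\end{equation}
Now let $A$ be a union of disjoint, nonadjacent, finite connected sets $C_1,\ldots,C_k$. They are all missing clusters exactly when $M_A=1$ and $M_{\partial A}=0$. On that event $(Y,X_I)$ is a function of $Z_{V\setminus A}$, and \eqref{eq:factor} and \eqref{eq:local} give the stated product distribution. There are countably many choices of $C_1,\ldots,C_k$, so (a) follows.

(b) \emph{Construction.} Draw $Y$ from $Q$ and fill the finite missing clusters as in (a). Independently of these values, fill $I$ as follows; there is nothing to do if $V$ is finite.

Fix a root and $n_0$ such that $B$ lies within distance $n_0$ of it. For each $n>n_0$ choose a site $k_n$ at distance less than $n$ from the root and a symbol $a_n\in\mcX_{k_n}$, so that every pair $(k,a)$ is chosen infinitely often. If $I$ has a site at distance $n$, let $s_n$ be the first such site in a fixed enumeration of $V$, and call it a storage site.

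Draw independently a vector $\tilde X_B$ from $\lambda$, uniform variables $W_k\in\mcX_k$, and Bernoulli$(1/3)$ variables $U_n$. Put $\tilde X_k=0$ for $k\notin B$. Let $W_k^*=X_k$ if $k\in\bar I$ and $W_k^*=W_k$ otherwise. In order of distance from the root, set
\[
X_{s_n}=1(W^*_{k_n}=a_n)+U_n \pmod 2,
\]
and set $X_k=\tilde X_k$ at all other sites of $I$. Call the resulting distribution $P$. The rule for filling $I$ uses $Y$ only through $I$ and $Y_{\partial I}$, and $X_{B\cap I}$ is as required.

\emph{Separation.} Suppose that $A$ is finite and $M_{\partial A}=0$. Each missing cluster either lies in $A$ or has neither a site nor a neighbor in $A$. So the rule for filling the missing sites outside $A$ does not involve $Y_A$. Since $Q$ is separated, the distribution of $Z_A$ given $Z_{V\setminus A}$ is the right side of \eqref{eq:factor}. Thus $P$ is separated and satisfies \eqref{eq:local}.

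\emph{Conditional independence.} Fix $j$, and let $I^0$ be the union of the infinite missing clusters after $j$ is declared observed. This set is a function of $M_{-j}$. By local finiteness, $I\setminus I^0$ is finite, and $j\in\bar I$ exactly when $j$ has a neighbor in $I^0$. In particular, the event $\{j\in\bar I\}$ is determined by $M_{-j}$.

If $j\notin\bar I$, the missing cluster $D$ of $j$ after $j$ is declared missing is finite and is determined by $M_{-j}$. By \eqref{eq:local} with $A=D$, the distribution of $(X_j,M_j)$ given $Z_{-j}$ is a strictly positive product distribution.

If $j\in\bar I$, then for all large $n$ the site $s_n$ exists and can be computed from $I^0$. Along the indices with $(k_n,a_n)=(j,a)$, the average of $X_{s_n}$ tends almost surely to $2/3$ if $X_j=a$ and to $1/3$ otherwise. Hence $X_j$ is a function of $Z_{-j}$ on this event, and conditional independence holds there too. So $P\in\mcP(Q)$.

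\emph{Positivity.} Only the event $\{j\in\bar I\}$ remains. Fix $y_{-j}$ in it. Let $K^*$ and $K^a$ be the distributions of $(X,W^*)$ given $Y_{-j}=y_{-j}$ and $Y_j=*$ or $Y_j=a$, respectively. Under the hypothesis on $Q$, it suffices to show that $K^*$ restricted to $\{X_j=a\}$ is absolutely continuous with respect to $K^a$.

Let $I$ refer to the case $Y_j=*$. Take a ball about the root containing $B$, $I\setminus I^0$ and the neighbors of $I\setminus I^0$. Given $(X,W^*)$ on this ball, the remaining coordinates have the same distribution under $K^*$ and $K^a$. Moreover, every configuration on the ball that has $X_j=a$ and is possible under $K^*$ is possible under $K^a$, for the following reasons. The $\gamma_C$ are strictly positive. A site of $I^0$ that is not a storage site under $K^a$ is not one under $K^*$. A storage site under $K^a$ takes both values $0$ and $1$ with positive probability, and takes no other value under $K^*$. Finally, $W_k^*=X_k$ in both cases if $k\in I^0\cup\partial I^0$, and otherwise $W_k^*$ is uniform under $K^a$. This proves (b).

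Parts (c) and (d) follow from (a) and from (b) with $B=\{j\}$.
\end{proof}

Theorem~\ref{th:main} gives a one-to-one correspondence between the nonpercolating members of $\mcQ$ and their full-data distributions in the model. In this sense the model is nonparametric saturated relative to $\mcQ$ precisely where the missing sites do not percolate. The criterion involves only the distribution of $M$, which is observed. It always holds for a stationary ergodic time series in $\mcQ$.

\section{Strictly positive Markov fields}

\subsection{General networks}

The distributions in Theorem~\ref{th:main}(b) have long-range deterministic relations among the items. We now exclude these.

\begin{definition}
A full-data distribution is regular if it has itemwise conditionally independent nonresponse, the distribution of $Z_A$ given $Z_{V\setminus A}$ depends only on $Z_{\partial A}$ for every finite $A$, and all probabilities $\pr(Z_j=z_j\mid Z_{-j})$ are bounded below by a positive constant.
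\end{definition}

A regular distribution has $Q\in\mcQ$ and belongs to $\mcP(Q)$. By \eqref{eq:local} with $A=\{j\}\cup\partial\{j\}$, its conditional probabilities $\pr(Z_j=z_j\mid Z_{\partial\{j\}})$ are identified whether or not the missing sites percolate. Its marginal distributions need not be.

\begin{theorem}\label{th:graph}
Let $G$ be infinite with degrees at most $\Delta$. If $p_c(G)=1$, every regular distribution is the only element of its set $\mcP(Q)$. If $p_c(G)<1$, there are two regular distributions, with $|\mcX_j|\le2^{\Delta+1}$, that have the same observed-data distribution and give different distributions to some $X_j$.
\end{theorem}

\begin{proof}
For a regular distribution, $\pr(M_j=1\mid M_{-j})\le1-c$ for some $c>0$. So $M$ is stochastically dominated by independent Bernoulli$(1-c)$ variables, and the first claim follows from Theorem~\ref{th:main}(c).

For the second, let $X_j$ consist of a sign $s_j$ and a sign $t_{jk}$ for each neighbor $k$. For $\alpha\in(0,1)$ and $w>0$, give each site the factor $w^{m_j}$ and each edge $jk$ the three factors
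\[
(1+\alpha m_kt_{jk})\,(1+\alpha m_jt_{kj})\,(1+\alpha s_jt_{jk}t_{kj}s_k).
\]
No single factor involves both $x_j$ and $m_j$. Hence every Gibbs distribution for these factors is regular.

For finite $A$ and $\sigma=\pm1$, declare all sites outside $A$ missing, with $s_j=\sigma$. Let $P_A^\sigma$ be proportional to the product of the factors of the sites in $A$ and of the edges meeting $A$. Both signs $t$ on these edges are free, and all other signs $t$ equal one.

Sum out the unobserved signs $t$. An edge with both ends missing contributes $4(1+\tau s_js_k)$, where $\tau=\alpha^3$. An edge with $j$ observed and $k$ missing contributes $2(1+\alpha t_{jk})$, which does not involve $s_k$. The probability of an observed configuration therefore involves $\sigma$ only through the partition function of an Ising model on the missing sites with boundary value $\sigma$. By symmetry this is the same for both signs. So $P_A^+$ and $P_A^-$ have the same observed-data distribution.

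After all signs $t$ are summed out, $(m,s)$ has weight $\prod_jw^{m_j}\prod_{jk}(1+\tau m_jm_ks_js_k)$. The conditional odds of $m_j=1$ are at least $w(1-\tau)^\Delta$. Hence $M$ dominates independent Bernoulli$(a)$ variables, where $a/(1-a)=w(1-\tau)^\Delta$. Given $M$, we use the random-cluster representation of the Ising model \citep[\S6]{GHM01}. Its open edges dominate independent Bernoulli$(\tau)$ edges on the missing sites, and the mean of $s_o$ under $P_A^+$ is the probability that an open path joins the site $o$ to $V\setminus A$.

In the dominated model with independent sites and edges, assign each edge to one of its ends. Call a site good if it is missing and all edges assigned to it are open. Sites are good independently with probability at least $a\tau^\Delta$, and adjacent good sites are joined by an open edge. Choose $\alpha$ and then $w$ so that $a\tau^\Delta>p_c(G)$. The mean of $s_o$ under $P_A^+$ is then bounded below by a positive constant, uniformly in $A\ni o$, and its mean under $P_A^-$ is the negative of this. Weak limits along a common sequence $A\uparrow V$ give the two distributions.
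\end{proof}

In this example, a respondent scrambles what its neighbors transmit to it. Its own value has the same conditional distribution whether or not it responds, and yet the phase is carried only by nonrespondents.

\subsection{The sharp threshold on lattices}

The preceding example uses a high missing rate and gives little control of the bias. We now show that the full width in Theorem~\ref{th:main}(d) can be approached at every supercritical rate. Let $\theta(\varepsilon)$ be the probability that $0\in I$ when the sites of $\Z^d$ are missing independently with probability $\varepsilon$.

\begin{theorem}\label{th:lattice}
Let $d\ge2$, $p_c(\Z^d)<\varepsilon<1$ and $\delta>0$. There are a finite common range $\mcX$, a function $\phi:\mcX\to\{0,1\}$, and two stationary ergodic regular distributions $P_0,P_1$ on $\Z^d$ with the same observed-data distribution, such that the $M_j$ are independent Bernoulli$(\varepsilon)$ variables and
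\[
E_{P_1}\phi(X_0)-E_{P_0}\phi(X_0)\ge\theta(\varepsilon)-\delta.
\]
\end{theorem}

By Theorem~\ref{th:main}, this difference can never exceed $\theta(\varepsilon)$, and it is zero for $\varepsilon<p_c(\Z^d)$.

The proof runs an error-correcting cellular automaton inside the missing sites, with one lattice direction serving as time. Viewing the history of a noisy automaton as a Gibbs distribution is a known device \citep{GKLM89}. Here it has the advantage of leaving the distribution of $M$ unchanged. Write $B(v,r)=v+\{-r,\ldots,r\}^d$ and $B(r)=B(0,r)$. We use two published results.

\emph{Supercritical percolation} \citep{GM90,PP96,Grimmett99}. For $\varepsilon>p_c(\Z^d)$ there is almost surely exactly one infinite missing cluster. Also, the probability that the missing sites of $B(r)$ have two components of sup-norm diameter at least $r/3$ tends to zero as $r\to\infty$.

\emph{Reliable memory} \citep[\S2.5]{Gacs01}. There are a finite set $S$, maps $\Phi:S^3\to S$ and $\beta:S\to\{0,1\}$, sequences $\zeta^0,\zeta^1\in S^{\Z}$ and $\rho\in(0,1)$ with the following property. Let $\omega(i,t)$, $i\in\Z$, $t\ge0$, be a random array with $\omega(\cdot,0)=\zeta^b$. For $t\ge1$, call $(i,t)$ a fault if $\omega(i,t)\ne\Phi\{\omega(i-1,t-1),\omega(i,t-1),\omega(i+1,t-1)\}$. If
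\begin{equation}\label{eq:gacs}
\pr\{(i,t)\text{ is a fault for all }i\in F\mid\omega(\cdot,s),\ s<t\}\le\rho^{|F|}
\end{equation}
for all $t\ge1$ and finite $F$, then $\pr[\beta\{\omega(i,t)\}=b]\ge2/3$ for all $i$ and $t$.

We first show how to compute inside missing clusters without revealing the result. A register at $j$ is a finite-valued component of $X_j$. It is generated from its arguments and its own independent uniform seed, by a strictly positive kernel. We allow three kinds of arguments:
\begin{itemize}
\item[(i)] any other registers at $j$;
\item[(ii)] one register at $j$ and the indicator of one neighbor of $j$;
\item[(iii)] one register at a neighbor of $j$, or the indicator of a neighbor of $j$.
\end{itemize}
Each kernel involves only one site or one edge, and none involves a register and the indicator of the same site. A circuit is a finite acyclic collection of registers.

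\begin{lemma}\label{le:circuit}
Let $B=B(r)$, $r\ge1$, contain finitely many input registers. For each $u$ in a subset of $B$, let $q_u$ be a strictly positive kernel from $m_B$ and the inputs to a finite set. Suppose that, for each $m_B$, it depends only on inputs at sites joined to $u$ by a missing path in $B$. Then for every $\kappa>0$ there is a circuit in $B$, with an output register at each such $u$, with the following properties. For all values of $m_B$ and the inputs, the distribution of the outputs is within total variation $\kappa$ of $\prod_uq_u$. If $m_j=0$, the registers of the circuit at $j$ are functions of $m_B$, the seeds of the circuit, and the inputs located at $j$.
\end{lemma}

\begin{proof}
A noisy copy of a variable equals it with probability $1-\kappa'$ and is uniform otherwise. First, relay every $m_k$, $k\in B$, to every site of $B$ by noisy copies of kind (iii) along a fixed walk in $B$. To reach $k$ itself, go to a neighbor and return.

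Second, relay every input along every self-avoiding path in $B$ starting at its site. A step from $k$ to $j$ uses two registers. One is at $k$ and of kind (ii); it is a noisy copy of the current value if $m_j=1$, and a uniform function of its seed alone if $m_j=0$. The other is at $j$ and is a noisy copy of the first.

Third, the output at $u$, of kind (i), reads the copy of $m_B$ held at $u$. For each input it needs, it selects a path that is missing according to that copy, and reads the value delivered along it. It then applies $q_u$. For small $\kappa'$, with probability at least $1-\kappa$ no noisy copy errs, which gives the first property. If $m_j=0$, everything entering $j$ from a neighbor is a function of $m_B$ and the seeds, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lattice}]
\emph{Step 1: one cell.} Put $\nu=\rho/4$ and $\Lambda=4|S|/\nu$. Choose $\delta_0\in(0,1/6)$ such that
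\begin{equation}\label{eq:const}
5\delta_0\Lambda^{169}\le(\rho/2)^7.
\end{equation}
A large box meets $I$ with high probability, and the first site of $I$ in it can be approximated in probability by a function of finitely many indicators. So there are $\ell$ and a site $h(0)\in B(\ell)$, determined by $M_{B(\ell)}$, with $\pr\{h(0)\in I\}\ge1-\delta_0$. Define the host $h(v)$ of each $v\in\Z^d$ by translation.

For $L\ge\ell$, the parents of $v$ are $v-Le_2+iLe_1$, $i=-1,0,1$. Call $v$ good if its host is joined to the hosts of its three parents by missing paths in $B(v,3L)$, and bad otherwise. Any of these four hosts that lies in $I$ belongs to a component of diameter at least $L$ in that box. We can therefore fix $L$ so that $\pr(v\text{ is bad})\le5\delta_0$.

Cell $v$ has outputs $R_v=\{R_{v,u}\in S:u\in B(v,\ell)\}$, with $R_{v,u}$ located at $u$. Its state is $\omega_v=R_{v,h(v)}$, and its inputs are the outputs of its parents. Ideally all its outputs are independent and uniform, with one exception: if $v$ is good, then $\omega_v$ equals $\Phi$ of the parents' states with probability $1-\nu$ and is uniform otherwise. This kernel has density in $[\nu,|S|]$ relative to the uniform distribution.

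Implement it in $B(v,3L)$ by Lemma~\ref{le:circuit} with $\kappa=\nu|S|^{-|B(\ell)|}/2$, using translates of one circuit with independent seeds. The actual kernel of $R_v$ depends on $M$ only through $B(v,3L)$, and has density in $[\nu/2,2|S|]$. If $v$ is good, it produces a fault with probability at most $\nu+\kappa\le\rho/2$.

\emph{Step 2: the cells remember a bit.} Fix $b\in\{0,1\}$ and draw independent Bernoulli$(\varepsilon)$ indicators. For $0\le v_2<L$, set every output of cell $v$ to $\zeta^b(\lfloor v_1/L\rfloor)$. Give all other registers of cells with $v_2<L$ fixed values, and run the cells with $v_2\ge L$.

The states of the cells with $v_2\ge0$ in one coset of $L\Z e_1+L\Z e_2$ form an array $\omega(i,t)$ started from $\zeta^b$. We verify \eqref{eq:gacs}. Let $H$ be an event of positive probability determined by the outputs in rows before $t$ of this array, and let $F'$ be a finite set of cells in row $t$. Some $F''\subseteq F'$ with $|F''|\ge|F'|/7$ has disjoint boxes $B(v,3L)$. Let $D$ be their union.

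Each box meets the boxes of at most $13^2=169$ cells of the array. Changing $M_D$ thus alters at most $169|F''|$ kernels, each by a factor of at most $\Lambda$. Hence
\[
\pr(H\mid M)\le\Lambda^{169|F''|}\,\pr(H\mid M_{\Z^d\setminus D}).
\]
The cells of $F''$ are bad independently of each other and of $M_{\Z^d\setminus D}$. By \eqref{eq:const},
\[
\pr(\text{all cells of }F'\text{ are bad}\mid H)\le(5\delta_0\Lambda^{169})^{|F''|}\le(\rho/2)^{|F'|}.
\]
Given $M$ and the earlier rows, the cells of row $t$ are independent. For a finite set $F$ of them, expanding the product gives
\[
\pr(\text{all cells of }F\text{ are faults}\mid H)\le E\Big[\prod_{v\in F}\{\rho/2+1(v\text{ is bad})\}\,\Big|\,H\Big]\le\rho^{|F|}.
\]
So $\pr\{\beta(\omega_v)=b\}\ge2/3$ whenever $v_2\ge0$.

\emph{Step 3: the bit is not observed.} Let $X_j$ be the list of the finitely many registers located at $j$, labeled in a translation-invariant way. Every variable has finitely many ancestors and children. So, for finite $A$ far enough inside the half-space, the distribution of $Z_A$ given the rest is proportional to the product of the kernels and Bernoulli factors involving $A$. These factors are strictly positive, translation invariant and the same for both $b$. By the restrictions (i)--(iii), every Gibbs distribution for them is regular.

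Let $j$ be far inside the half-space, with $M_j=0$. The inputs located at $j$ are outputs of earlier cells. Apply the second property in Lemma~\ref{le:circuit} successively to the finitely many circuits with registers at $j$. This shows that $X_j$ is a function of the indicators and seeds within a bounded distance of $j$. Therefore $Y_j$ is always a fixed local function of independent variables, and the function does not depend on $b$. Applied on all of $\Z^d$, it defines a stationary ergodic distribution $Q$.

Average the distribution in Step 2 over the shifts that bring a site of $\{n,\ldots,2n\}^d$ to the origin, and take a weak limit point as $n\to\infty$. The limit is a stationary Gibbs distribution for the same factors. Its observed-data distribution is $Q$, and $\pr\{\beta(\omega_0)=b\}\ge2/3$. Almost all its ergodic components are Gibbs for these factors \citep[Ch.~14]{Georgii11}, and almost all have observed-data distribution $Q$, because $Q$ is ergodic. Choose such a component $P_b'$ with $P_b'\{\beta(\omega_0)=b\}\ge2/3$.

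\emph{Step 4: the bit reaches almost all of the infinite cluster.} Put $\kappa=\min(\delta,1)/8$. Let $T_n$ be the fraction of $v\in B(n)$ with $h(v)\in I$ and $\beta(\omega_v)=1$. Its limit is at most $1/3$ under $P_0'$ and at least $2/3-\delta_0>1/2$ under $P_1'$. Fix $n$ such that $1(T_n>1/2)=b$ with $P_b'$-probability at least $1-\kappa$, for both $b$.

Define $T_n'$ in the same way, but require $h(v)$ to be joined to $0$ by a missing path in $B(r)$ instead of lying in $I$. The infinite cluster is unique, so for some $r\ge n+\ell$ the event $\{0\in I,\ T_n'\ne T_n\}$ has probability at most $\kappa$ under both distributions.

Use Lemma~\ref{le:circuit}, with accuracy $\kappa$, to implement an output at $0$ equal to $1(T_n'>1/2)$ flipped with probability $\kappa$. Attach all translates of this circuit to $P_b'$, with fresh seeds. Call the result $P_b$, and let $\phi(X_0)$ be the new output at $0$.

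The distribution $P_b$ is Gibbs for the enlarged set of factors, so it is regular. It is stationary and ergodic, being a factor of the product of $P_b'$ with independent seeds. At an observed site, the new registers are functions of $M$, the new seeds and the old registers at that site. So $P_0$ and $P_1$ have the same observed-data distribution. By Theorem~\ref{th:main}(a), the event $\{0\notin I\}$ contributes equally to the two means. Since $P_b\{0\in I,\ \phi(X_0)\ne b\}\le4\kappa$, the means differ by at least $\theta(\varepsilon)-8\kappa$.
\end{proof}

\section{Estimation from a single realization}

Let $G=\Z^d$, $d\ge1$, with a common range $\mcX$, and let $\phi:\mcX\to[0,1]$. Suppose that we see $Y$ once, on the window $B(n)$ of $N=(2n+1)^d$ sites. Call a missing cluster $C$ interior if $C\cup\partial C\subseteq B(n)$.

For an interior cluster with boundary values $b$, estimate $Q_C^b$ by the empirical distribution over the translates of $C\cup\partial C$ in the window that have the same observed boundary values. Apply $\Gamma$ to obtain $\hat\gamma_C$, or take $\hat\gamma_C$ uniform if some configuration does not occur. Define
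\begin{equation}\label{eq:est}
\hat\mu=\frac1N\Big\{\sum_{j\in B(n):\,M_j=0}\phi(X_j)+\sum_{C\text{ interior}}\ \sum_{j\in C}E_{\hat\gamma_C}\phi(X_j)\Big\}.
\end{equation}
Let $\hat\theta$ be the fraction of sites in the window that are missing and not in an interior cluster. Neither estimator has a tuning parameter. Write $C_j$ for the missing cluster of $j$, which is empty if $j$ is observed.

\begin{theorem}\label{th:est}
(a) If $Q\in\mcQ$ is stationary and ergodic, then almost surely $\hat\mu\to\mu_0=E\{\phi(X_0)1(0\notin I)\}$ and $\hat\theta\to Q(0\in I)$.

(b) There is an estimator $\tilde\mu$ such that, under every stationary regular distribution with $E|C_0|<\infty$,
\[
\tilde\mu-\frac1N\sum_{j\in B(n)}\phi(X_j)=O_P(N^{-1/2}+N^{-1/d}).
\]
\end{theorem}

Part (b) uses the coding method of \citet{Besag74}. As with fully observed fields \citep{Comets92}, no mixing condition on the items is needed.

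\begin{proof}
(a) Let $f_j=E\{\phi(X_j)1(j\notin I)\mid Y\}$, as given by Theorem~\ref{th:main}(a). Its average over the window tends to $\mu_0$ by the ergodic theorem. Fix $r$. Up to translation there are finitely many clusters of size at most $r$, each with finitely many boundary values. For these, $\hat\gamma_C\to\gamma_C$ by the ergodic theorem and the continuity of $\Gamma$. Sites of $I$ contribute zero to \eqref{eq:est}, and have $f_j=0$.

Thus the contribution of $j$ to the braces in \eqref{eq:est} differs from $f_j$ by a uniform $o(1)$, unless $r<|C_j|<\infty$ or $j\notin B(n-r)$. The exceptional sites have limiting frequency $Q(r<|C_0|<\infty)$, which tends to zero as $r\to\infty$. Every other site is counted in $\hat\theta$ exactly when it lies in $I$. This proves both limits.

(b) Let $\pi$ be the conditional distribution of $Z_0$ given its neighbors. Put $A=\{0\}\cup\partial\{0\}$ and fix boundary values $b$. Consider the translates of $A\cup\partial A$ by $5\Z^d$ that lie in the window; they are disjoint. By the lower bound on conditional probabilities, with probability tending to one at least $cN$ of them have observed boundary $b$, for some $c>0$. Given $Z$ outside the translates of $A$, the observed configurations on those with boundary $b$ are independent draws from $Q_A^b$. By \eqref{eq:local} and Lemma~\ref{le:finite}, $\pi$ is a smooth function of $Q_A^b$. The plug-in estimator therefore satisfies $e=\max|\log(\tilde\pi/\pi)|=O_P(N^{-1/2})$.

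Changing the coordinates of $C$ one at a time expresses $\gamma_C(x_C\mid\cdot)/\gamma_C(0,\ldots,0\mid\cdot)$ as a product of $|C|$ ratios of values of $\pi$. Substitute $\tilde\pi$ and normalize to get $\tilde\gamma_C$, and define $\tilde\mu$ by \eqref{eq:est} with $\tilde\gamma_C$. Then $|\log(\tilde\gamma_C/\gamma_C)|\le4|C|e$, which also bounds the total variation distance. Replacing $\tilde\gamma_C$ by $\gamma_C$ changes $\tilde\mu$ by at most $4eN^{-1}\sum_{j\in B(n)}|C_j|=O_P(N^{-1/2})$.

Given $Y$, the clusters are independent. So the sum of $\phi(X_j)$ over the interior clusters has conditional variance at most $\sum_{j\in B(n)}|C_j|=O_P(N)$. Finally, every other missing site of the window lies in a cluster meeting its outermost layer. The expected number of such sites is $O(n^{d-1})$.
\end{proof}

Suppose that the indicators are independent with rate $\varepsilon$. If $\varepsilon<p_c(\Z^d)$, then $E|C_0|<\infty$ \citep{AB87}. For stationary regular time series and planar fields, the mean over the window is then estimated at the rate $N^{-1/2}$. On the square lattice, numerical estimates put $p_c$ near $0.593$. If $\varepsilon>p_c(\Z^d)$, then $\hat\mu+\hat\theta/2$ estimates $E\phi(X_0)$ with limiting error at most $\theta(\varepsilon)/2$ under every stationary ergodic regular distribution. By Theorem~\ref{th:lattice}, no estimator can guarantee a smaller limiting error over all such distributions and all finite ranges.

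\section{Sensitivity analysis}

\citet{SR17} relax their assumption by fixing a log odds ratio function $\xi_j:\mcX_j\to\mathbb R$ for each item. On a graph, this replaces the condition in Definition~\ref{def:icin} by
\[
e^{-\xi_j(a)}\pi_j(a,1)\,\pi_j(a',0)=e^{-\xi_j(a')}\pi_j(a',1)\,\pi_j(a,0)\qquad(a,a'\in\mcX_j),
\]
where $\pi_j$ is the conditional distribution of $(X_j,M_j)$ given $Z_{-j}$.

Theorem~\ref{th:main} holds for every choice of the $\xi_j$, with the same proof. Existence in Lemma~\ref{le:finite} comes from their construction with $\xi(x,m)=\sum_jm_j\xi_j(x_j)$. The uniqueness argument and Lemma~\ref{le:glue} are unaffected by known positive constants in \eqref{eq:cross}. When $X_j$ is a function of $Z_{-j}$, both sides of the display vanish for $a\ne a'$. Varying the $\xi_j$ can therefore move the interval in Theorem~\ref{th:main}(d), but it changes neither its width nor the fit to the observed data.

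\section{Some cautions about the scope of the results}

The graph is part of the model, and separation restricts the observed-data distribution. It is only within $\mcQ$ that the nonresponse assumption is untestable. Adding edges makes separation more plausible and percolation more likely. Our proofs also use finite ranges throughout.

The two kinds of negative result have different scopes. Theorem~\ref{th:main} applies to every percolating $Q\in\mcQ$, but the distributions attaining its bounds are not regular and need not be stationary. Theorems~\ref{th:graph} and~\ref{th:lattice} concern regular distributions, but they are worst-case statements, and the range in Theorem~\ref{th:lattice} is very large and depends on $\varepsilon$ and $\delta$. We do not know whether the threshold remains $p_c$ for regular fields with binary items.

Finally, a particular regular distribution can be identified among regular distributions even though its missing sites percolate. This happens, for example, when its conditional probabilities admit only one Gibbs distribution. In that case identification also rests on the Markov property across boundaries that are not observed.

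\end{document}
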